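# The Minimax Regret of Online Sparse Linear Regression: Matching Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online sparse linear regression (OSLR), a learner predicts from $b$ of $d$ attributes and may then look at $b_0$ more. Cao et al. (2026) proved an $\Omega(\sqrt{dT/(b(b+b_0))})$ lower bound on the regret, using instances of norm $\sqrt d$. For the same norm and $b\ge2$, we raise it to $\Omega(\frac{d}{b+b_0}\sqrt T)$. This is stronger than the bound they conjectured, and we show that it is optimal up to logarithms for every fixed $b$. For instances of constant norm and large $T$, we prove that the minimax regret against adaptive adversaries is $\Theta\big(\sqrt{T(1+\ln\binom db/(b+b_0))}\big)$, provided that $b\le d/2$ and either $b\le d^{1-\Omega(1)}$ or $b_0=\Omega(b)$.

## 1 Introduction

Attributes are often costly to obtain. A physician can order only a few of the available tests, and an online service can evaluate only a few features before it must answer [7, 9]. A learner in this position decides what to measure as well as what to predict.

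OSLR [12, 9] models this situation. In round $t$, the learner reads at most $b$ coordinates of $\mathbf x_t\in\mathbb R^d$ and predicts $\hat y_t$. It then receives $y_t$ and reads at most $b_0$ further coordinates. Following [6], we call this $(d,b,b_0)$-OSLR. Performance is measured by

$$
\mathrm{Reg}(\mathbf w)=\sum_{t=1}^T(\hat y_t-y_t)^2-\sum_{t=1}^T(\mathbf w^\top\mathbf x_t-y_t)^2,\qquad \mathbf w\in\mathcal W_b=\{\mathbf w:\|\mathbf w\|_0\le b,\ \|\mathbf w\|_2\le U\}.
$$

Throughout, $\|\mathbf x_t\|_2\le X$, $|y_t|\le Y$, $k=b+b_0$ and $N=\binom db$.

Foster et al. [9] showed that regret $\mathrm{poly}(d)T^{1-\Omega(1)}$ cannot be attained in polynomial time unless $\mathbf{NP}\subseteq\mathbf{BPP}$. Efficient algorithms therefore rely on regularity assumptions [10, 13, 16]. We make no such assumptions and place no limit on computation.

The following upper bounds are known for constant $U,X,Y$. For $b_0\ge2$, Cao et al. [6] improved the $O(\frac{d^2}{b_0^2}\sqrt{T\ln N})$ bound of [9] to $O(\frac d{b_0}\sqrt{T\ln N})$. For $b_0\le1$ they obtained $O(\sqrt{NT}\ln T)$, improving the dependence on $T$ in [11]; the possibility of $O(\sqrt{NT})$ is noted in [16]. Zolghadr et al. [17] studied the related problem of online probing, and [9] quotes the regret of their algorithm on OSLR as $O(\sqrt{dT})$.

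The best lower bound that we know of is the $\Omega(\sqrt{dT/(bk)})$ bound of Cao et al., who conjectured that the factor $1/\sqrt b$ can be dropped. Their instances lie in $\{\pm1\}^d$ and so have $X=\sqrt d$, whereas the upper bounds above treat $X$ as a constant. These two normalizations turn out to have different minimax rates, and we treat both.

### 1.1 Main Results

Let $U$ and $Y$ be constants.

- For $X=\sqrt d$ and $b\ge2$, every algorithm has regret $\Omega(\min\{T,\frac dk\sqrt T\})$ on some fixed sequence (Theorem 1). This implies the conjecture of [6]. For $T\ge(d/k)^2$ it improves their bound by a factor $\sqrt{bd/k}$.
- For every fixed $b\ge2$ and large $T$, this bound is attained up to logarithmic factors (Corollary 2).
- For constant $X$, we prove a lower bound $\Omega(\sqrt{T(1+\ln N/k)})$ against adaptive adversaries (Theorem 2). One algorithm matches it up to a constant when $b\le d^{1-\Omega(1)}$ or $b_0=\Omega(b)$ (Corollary 1). Even for $b_0=0$, its regret is $O(\sqrt{T\ln d}+d^2\ln d)$.

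**Table 1.** Regret bounds for large $T$ and $b\le d/2$.

| Setting | Earlier bound | This paper |
|---|---|---|
| $X=\sqrt d$, $b\ge2$ | $\Omega(\sqrt{dT/(bk)})$ [6] | $\Omega(\frac dk\sqrt T)$ |
| $X=\sqrt d$, fixed $b\ge2$ | $\tilde O(\frac{d^2}{b_0}\sqrt T)$ for $b_0\ge2$, and $\tilde O(\sqrt{NT})$ [6] | $\tilde O(\frac dk\sqrt T)$ |
| $X=1$, lower bound | – | $\Omega(\sqrt{T(1+\ln N/k)})$ |
| $X=1$, $b_0\ge2$ | $O(\frac d{b_0}\sqrt{T\ln N})$ [6] | $O\big(\sqrt{T(1+\frac bk\ln\frac d{b_0+1})}\big)$ |
| $X=1$, $b_0\le1$ | $O(\sqrt{NT}\ln T)$ [6], $O(\sqrt{dT})$ [17, 9] | $O(\sqrt{T\ln d})$ |

### 1.2 Technical Challenges

**Lower bounds.** The proof in [6] hides one good attribute and applies the change of measure of [2]. We use the same change of measure but hide a correlated pair, which can be detected only in rounds where both members are read. Distributions that agree on small sets of attributes were used for other limited-observation lower bounds in [5]. The proof in [6] also considers only linear predictions. To cover arbitrary ones, we perturb a distribution whose Bayes predictors are exactly linear.

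The factor $\ln N/k$ comes from an elimination tournament in which a heavily sampled attribute loses its advantage. Bacchiocchi et al. [3] switch off a bonus in this way for $m$-set bandits. Chase et al. [8] also use adaptivity to obtain a tight logarithm.

**Upper bounds.** The square loss is linear in $(\mathbf w,\mathbf w\mathbf w^\top)$, and we estimate its coefficients by importance weighting as in [17]. Exponential weights would pay for the number of sparse vectors. We avoid this with a regularizer that couples each mean coefficient to the probability of observing it. For stability we add a weak barrier, following the hybrid regularizers of Bubeck et al. [4]. The barrier is a power potential as in [1].

## 2 Problem Setting

Let $1\le b<d$ and $k\le d$. Round $t$ proceeds as follows.

1. The adversary picks $(\mathbf x_t,y_t)$, possibly depending on the earlier rounds.
2. The learner picks $S_t\subseteq[d]$ with $|S_t|\le b$, sees $\mathbf x_t[S_t]$, and outputs any real number $\hat y_t$.
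3. The learner sees $y_t$ and queries up to $b_0$ more attributes. Each query may depend on the previous answers.

The minimax regret is

$$
\mathcal R_T=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \max_{\mathbf w\in\mathcal W_b}\mathbb E[\mathrm{Reg}(\mathbf w)].
$$

Restricting the supremum to fixed sequences gives $\mathcal R_T^{\rm obl}\le\mathcal R_T$. For a fixed sequence the maximum and the expectation commute, so $\mathcal R_T^{\rm obl}$ is the quantity bounded in [6, Theorem 1]. We write $\mathcal B_\psi$ for the Bregman divergence of $\psi$. Auxiliary symbols are local to each theorem and its proof.

## 3 Lower Bounds on the Minimax Regret

Both proofs average over a random adversary, so we may assume that the learner is deterministic. We may also assume that it never repeats a query within a round.

Both proofs start from the following *reference law*. Let $\theta$ be uniform on $[-1,1]$. Given $\theta$, let $\xi_1,\xi_2,\dots\in\{\pm1\}$ be independent with mean $\theta$. Then $\mathbb E\theta^2=\mathbb E\theta\xi_i=\mathbb E\xi_i\xi_{i'}=1/3$ for $i\neq i'$. For a set $A$ of size $j$, Laplace's rule of succession gives

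$$
\mathbb E[\theta\mid\xi_A]=\frac{\sum_{i\in A}\xi_i}{j+2},\qquad v_j:=\mathbb E\,\mathrm{Var}(\theta\mid\xi_A)=\frac2{3(j+2)}=\frac16-\frac{j-2}{6(j+2)}.\tag{1}
$$

### 3.1 Instances of Large Norm

**Theorem 1.** *Let $0<\alpha<1$ and $2\le b\le\alpha d$. For all $b_0$ and all $T\ge1$,*

$$
\mathcal R_T^{\rm obl}\ \ge\ \frac{(1-\alpha)^3}{9600}\,\min\Big\{Y^2,\frac{U^2X^2}d\Big\}\,\min\Big\{T,\frac{d}{b+b_0}\sqrt T\Big\}.
$$

The bound of [6] has $X=\sqrt d$, $Y=\min\{1,U/\sqrt3\}$ and $T\ge\frac52d$. With these values, Theorem 1 gives at least $\Omega(Y^2\sqrt{dT/k})$, which is the conjectured bound. For $b=1$ there is no factor to remove.

*Proof.* **Step 1: Constructing Hard Instances.** Let

$$
s=\min\{\lfloor b/2\rfloor,d-b\},\qquad \ell=b-2s,\qquad n=2+\lfloor(d-b)/s\rfloor.
$$

Then $n\ge3$, $d-b\le ns\le d-\ell$ and $\ell/s\le1/(1-\alpha)$. Choose disjoint groups $G_1,\dots,G_n\subseteq[d]$ of size $s$, and a further group $G_0$ of size $\ell$, possibly empty. Put $\gamma=\frac{1-\alpha}2\min\{Y,UX/\sqrt d\}$ and $a=X/\sqrt{n+1}$.

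Under $\mathbf P_0$, the examples are drawn independently as follows. Draw $(\theta,\xi_1,\dots,\xi_n)$ from the reference law, and an independent uniform sign $\xi_0$. In each nonempty group $G_g$, independently pick a uniform position and give that attribute the value $a\xi_g$. All other attributes are zero. The label is

$$
y=\gamma\big(\theta+\tfrac15\sqrt{\ell/s}\,\xi_0\big).
$$

Then $\|\mathbf x\|_2\le X$ and $|y|\le Y$.

Let $\epsilon=\frac1{80}\min\{1,\frac{d-b}{k\sqrt T}\}$. For a pair $h=\{g,g'\}\subseteq[n]$, define $\mathbf P_h$ by giving each round the density

$$
1-\epsilon(\xi_g-\theta)(\xi_{g'}-\theta)\in[1-4\epsilon,1+4\epsilon]
$$

with respect to $\mathbf P_0$. Integrating out either $\xi_g$ or $\xi_{g'}$ turns this density into $1$.

The law $\mathbf P_h$ is invariant under swapping $\xi_g$ and $\xi_{g'}$, and under negating $\theta$ together with all signs. Hence $\mathbb E_h[\theta\mid\xi_g,\xi_{g'}]=\beta(\xi_g+\xi_{g'})$ for some $\beta$. Since $\mathbb E_h\theta\xi_g=\frac13$ and $\mathbb E_h\xi_g\xi_{g'}=\frac13-\frac{8\epsilon}{15}$, we get $\beta=1/(4-8\epsilon/5)\le\frac13$. The mean squared error of this estimate is

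$$
\tfrac13-\tfrac23\beta=\tfrac16-\Delta,\qquad\text{where }\Delta\ge\epsilon/15 .
$$

Let $\mathbf w_h$ equal $\gamma\beta/a$ on $G_g\cup G_{g'}$, equal $\frac{\gamma}{5a}\sqrt{\ell/s}$ on $G_0$, and vanish elsewhere. Its expected loss is $\gamma^2(\frac16-\Delta)$. It is $b$-sparse, and

$$
\|\mathbf w_h\|_2^2=\frac{\gamma^2(n+1)s}{X^2}\Big(2\beta^2+\frac{\ell^2}{25s^2}\Big)\le\frac{2d\gamma^2}{(1-\alpha)^2X^2}\le U^2 .
$$

**Step 2: Reducing the Regret to Finding the Pair.** We claim that every $A\subseteq[n]$ of size $j$ satisfies

$$
\mathbb E_h\mathrm{Var}_h(\theta\mid\xi_A)\ \ge\ \frac16-\frac{j-2}{25}-\Delta\,\mathbb I_{A=h}.\tag{2}
$$

The case $A=h$ was computed above. If $j\le2$ and $A\ne h$, the left side is $v_j$, and (1) gives the claim. If $j\ge3$, the lower bound on the density shows that the left side is at least

$$
(1-4\epsilon)v_j\ge\frac16-\frac{j-2}{30}-\frac1{150}\ge\frac16-\frac{j-2}{25}.
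$$

Condition on the rounds before $t$, and let $u=\ell-|S_t\cap G_0|$. Let $A_t\subseteq[n]$ be the set of groups whose nonzero attribute lies in $S_t$. Then $\mathbb E_h|A_t|\le2+u/s$.

Even if all positions are revealed, the learner sees only $\xi_{A_t}$ and possibly $\xi_0$. When $\ell>0$ it misses $\xi_0$ with probability $u/\ell$, which adds $\gamma^2u/(25s)$ to its expected loss. By (2), this loss is at least

$$
\gamma^2\Big(\frac16-\frac u{25s}-\Delta\mathbf P_h[A_t=h]+\frac u{25s}\Big).
$$

Removing the conditioning and summing over $t$ gives

$$
\mathbb E_h\mathrm{Reg}(\mathbf w_h)\ge\gamma^2\Delta\sum_{t=1}^T\big(1-\mathbf P_h[A_t=h]\big).\tag{3}
$$

**Step 3: Bounding the Information.** Let $B_t\subseteq[n]$ be the set of groups whose sign is found by any of the at most $k$ queries of round $t$. Put $\kappa=2k/s\ge4$.

Call a query into one of $G_1,\dots,G_n$ *early* if fewer than $s/2$ attributes of that group were queried before it in the round. Given the previous answers, an early query finds a sign with probability at most $2/s$. So the number $Z$ of signs found by early queries satisfies $\mathbb E_0Z\le\kappa$ and $\mathbb E_0Z(Z-1)\le\kappa^2$. At most $\kappa$ groups receive a query that is not early. Therefore

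$$
\sum_h\mathbf P_0[h\subseteq B_t]\le\tfrac12\mathbb E_0(\kappa+Z)^2\le\tfrac52\kappa^2=10k^2/s^2 .
$$

Let the *transcript* record, for each round, $\theta$, $\xi_0$, the positions, and then the answers to the queries. Its conditional laws under $\mathbf P_0$ and $\mathbf P_h$ differ only when the second sign of $h$ is found in a round. There the likelihood ratio is $1-W$, where $W=\epsilon(\xi_g-\theta)(\xi_{g'}-\theta)$. Under $\mathbf P_0$, $W$ has conditional mean $0$ and conditional second moment at most $4\epsilon^2$.

Since $-\ln(1-W)\le W+W^2$, the chain rule bounds the KL divergence between the transcript laws by $4\epsilon^2\sum_t\mathbf P_0[h\subseteq B_t]$. The average of this bound over the $\binom n2\ge n^2/3$ pairs is at most

$$
120\,\epsilon^2Tk^2/(d-b)^2\le120/6400 .
$$

By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/10$. The average of $\mathbf P_0[A_t=h]$ over $h$ is at most $1/3$. So the average of (3) is at least $\gamma^2\Delta T/2\ge\gamma^2\epsilon T/30$. Some pair and some fixed sequence attain this average. Substituting $\gamma$ and $\epsilon$ proves the theorem. ∎

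### 3.2 Instances of Constant Norm

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $b\le d/2$, $R=\min\{1,UX/Y\}$ and $T\ge Cd^4/R^2$. Then*

$$
\mathcal R_T\ge cRY^2\sqrt{T\Big(1+\frac{\ln N}{b+b_0}\Big)},\qquad \mathcal R_T^{\rm obl}\ge cRY^2\sqrt T .
$$

*Proof.* **Step 1: Constructing Hard Instances.** Fix an integer $1\le J\le\log_2(d/b)$. There are $J$ phases of $T_0=\lfloor T/J\rfloor$ rounds each. Leftover rounds use the example $(\mathbf 0,0)$ and contribute nonnegative regret.

Initially $2^Jb$ attributes are *candidates*. In each phase the candidates are paired in order of index, and a fair coin picks a winner in each pair. The winners are the candidates of the next phase. All coins are tossed in advance. Let $S^*$ be the set of the $b$ final winners, and let $\mathbf w^*\in\mathcal W_b$ equal $U/(3\sqrt b)$ on $S^*$ and zero elsewhere.

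For a phase with $n$ candidates, put

$$
\rho=\frac{R(b+2)}{3\sqrt{bn}},\quad M_1=\Big\lceil\frac{8bT_0}n\Big\rceil,\quad M_2=\Big\lceil\frac{8kT_0}n\Big\rceil,\quad M=\min\{M_2,T_0\},\quad\epsilon=\frac1{128\sqrt M}.
$$

We have $\frac R3\sqrt{b/n}\le\rho\le1$ and $M\ge bT_0/n$. Hence $(b^2\epsilon/\rho)^2\le b^2d^2/(R^2T_0)\le2d^4/(R^2T)$. For large $C$ it follows that

$$
\epsilon\le\frac{\rho}{25000\,b^2},\qquad M_1\le\frac{9bT_0}n,\qquad M\le\frac{9T_0\min\{n,k\}}n.\tag{4}
$$

Every pair is *active* at the start of the phase. It retires once it has met $S_t$ in $M_1$ rounds of the phase, or has met the set of all queried attributes in $M_2$ rounds of the phase. In round $t$, let $\epsilon_{t,i}=\epsilon$ for the winner of an active pair and $\epsilon_{t,i}=-\epsilon$ for its loser. For every other attribute let $\epsilon_{t,i}=0$.

Extend the reference law by a sign $\sigma$ with mean $\rho\theta$, independent of the $\xi_i$ given $\theta$. In round $t$, draw $(\theta,\sigma,\xi)$ with density

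$$
\prod_i\big(1+\epsilon_{t,i}(\xi_i-\theta)(\sigma-\rho\theta)\big)
$$

with respect to this law. The law of $(\theta,\sigma)$ is unchanged, and the $\xi_i$ are independent given $(\theta,\sigma)$. Set $y_t=Y\sigma$. Set $x_{t,i}=\frac{RY}{U\sqrt n}\xi_i$ for candidates and $x_{t,i}=0$ otherwise. Then $\|\mathbf x_t\|_2\le X$.

**Step 2: Analyzing One Round.** Condition on the coins and the past. Let $\tau=(1-\theta^2)(\sigma-\rho\theta)$, so that $\mathbb E[\xi_i\mid\theta,\sigma]=\theta+\epsilon_{t,i}\tau$. We have $\mathbb E\theta\tau=0$, $\mathbb E\tau^2\le1$, and

$$
\nu:=\mathbb E\sigma\tau=\mathbb E(1-\theta^2)(1-\rho^2\theta^2)\in[\tfrac12,1].
$$

For a set $A$ of $j\le b$ candidates, let $f_A=\frac\rho{j+2}\sum_{i\in A}\xi_i$. Note that $\mathbf w^{*\top}\mathbf x_t=Yf_{S^*}$. Expanding the square gives

$$
\mathbb E(f_A-\sigma)^2=1-\frac{\rho^2}3+\rho^2v_j-\frac{2\rho\nu}{j+2}\sum_{i\in A}\epsilon_{t,i}+\zeta,\qquad|\zeta|\le\epsilon^2.\tag{5}
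$$

Under the reference law, $f_A$ is the conditional mean of $\sigma$ given $\xi_A$. The density of $(\theta,\sigma,\xi_A)$ is within $8b\epsilon\le\frac12$ of $1$, and $|\sigma-f_A|\le2$. Hence $|\mathbb E[\sigma\mid\xi_A]-f_A|\le32b\epsilon$. So no function of $\xi_A$ improves on (5) by more than $1024b^2\epsilon^2$.

If $j<b$, then $\rho^2(v_j-v_b)\ge\rho^2/(9b^2)\ge2\rho\epsilon$. This pays for replacing $j+2$ by $b+2$ in (5). Take $A$ to be the set of candidates in $S_t$. The expected regret of round $t$ against $\mathbf w^*$, divided by $Y^2$, is then at least

$$
\frac{2\rho\nu}{b+2}\Big(\sum_{i\in S^*}\epsilon_{t,i}-\sum_{i\in S_t}\epsilon_{t,i}\Big)-1026\,b^2\epsilon^2.\tag{6}
$$

**Step 3: Analyzing One Phase.** At most $bT_0/M_1+kT_0/M_2\le n/4$ of the $n/2$ pairs retire. Given the coins and the play up to the end of the phase, each winner lies in $S^*$ with probability $2b/n$. Hence, in every round,

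$$
\mathbb E\sum_{i\in S^*}\epsilon_{t,i}\ge b\epsilon/2.\tag{7}
$$

Now fix a pair $\{i,i'\}$ of this phase and all coins except its own. Let $Z$ be the sum of $\mathbb I_{i\in S_t}-\mathbb I_{i'\in S_t}$ over the rounds in which the pair is active. Then $|Z|\le M_1$. The pair contributes $\frac\epsilon2(\mathbb E_+Z-\mathbb E_-Z)$ to the expectation of $\sum_t\sum_{l\in S_t}\epsilon_{t,l}$, where $\pm$ indicates whether $i$ wins.

Consider the transcript of all $(\theta,\sigma)$ and all answers up to the end of the phase. It determines $Z$ and which pairs are active. Its two conditional laws differ only at the at most $2M$ queries made to this pair while it is active. At such a query, say to $i$, they have densities $1\pm\epsilon W$ with respect to the reference law, where $W=(\xi_i-\theta)(\sigma-\rho\theta)$. The conditional second moment of $W$ under the reference law is at most $4$. Their KL divergence is at most their $\chi^2$ divergence, which is at most $32\epsilon^2$.

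By the chain rule and Pinsker's inequality, the two transcript laws are within $\epsilon\sqrt{32M}$ in total variation. Summing over the pairs and using (4),

$$
\mathbb E\sum_t\sum_{i\in S_t}\epsilon_{t,i}\le\frac n2\cdot\epsilon M_1\cdot\epsilon\sqrt{32M}\le\frac{b\epsilon T_0}4.\tag{8}
$$

By (4) and (6)–(8), the expected regret of the phase is at least

$$
Y^2T_0\Big(\frac{\rho\epsilon}{12}-1026b^2\epsilon^2\Big)\ge\frac{Y^2\rho\epsilon T_0}{24}=\Omega\Big(RY^2\sqrt{\frac{bT_0}{\min\{n,k\}}}\Big).
$$

**Step 4: Choosing the Number of Phases.** If $J=1$, then $n=2b$ and $M_1,M_2>T$. No pair retires, so the examples are i.i.d. given the coins. This gives $\mathcal R^{\rm obl}_T=\Omega(RY^2\sqrt T)$.

If $J=\lfloor\log_2(d/b)\rfloor$, the phases sum to $\Omega(RY^2\sqrt{bJT/k})$, and $\ln N\le b\ln(\mathrm ed/b)\le3bJ$. Some outcome of the coins attains this average, and it fixes both the adversary and $\mathbf w^*$. The larger of the two bounds gives the claim for $\mathcal R_T$. ∎

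## 4 A Better Algorithm for $(d,b,b_0)$-OSLR with Any $b_0$

We first make the loss linear. Let $\mathcal E$ consist of the indices $i\in[d]$ and the ordered pairs $(i,j)\in[d]^2$. If $b=1$, omit the pairs with $i\ne j$. Let $D=|\mathcal E|$, so that $4\le D\le2d^2$. We write $e\subseteq S$ if all indices of $e$ lie in $S$.

Put $H=U^2X^2+2UXY$, $\lambda_1=2UXY/H$ and $\lambda_2=1-\lambda_1$. Define

$$
\phi_i(\mathbf w)=\sqrt{\lambda_1}\frac{w_i}U,\quad\phi_{ij}(\mathbf w)=\sqrt{\lambda_2}\frac{w_iw_j}{U^2},\quad z_{t,i}=-\sqrt{\lambda_1}\frac{y_tx_{t,i}}{XY},\quad z_{t,ij}=\sqrt{\lambda_2}\frac{x_{t,i}x_{t,j}}{X^2}.
$$

For $\mathbf w\in\mathcal W_b$, both vectors have Euclidean norm at most $1$, and

$$
(\mathbf w^\top\mathbf x_t-y_t)^2=y_t^2+H\langle\phi(\mathbf w),\mathbf z_t\rangle.\tag{9}
$$

An *action* is a pair $(S,\mathbf w)$ with $|S|=b$ and $\mathbf w\in\mathcal W_b$ supported in $S$. Let $K$ be the convex hull of the vectors $(\phi(\mathbf w),(\mathbb I_{e\subseteq S})_{e\in\mathcal E})$ over all actions. Every $(\boldsymbol\mu,\mathbf p)\in K$ is the mean of a finitely supported distribution on actions. By Cauchy–Schwarz, $\mu_e^2\le p_e\mathbb E\phi_e^2$ under this distribution. Hence

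$$
|\mu_e|\le p_e\le1,\qquad\sum_{e:p_e>0}\frac{\mu_e^2}{p_e}\le1,\qquad\sum_ep_e\le2b^2.\tag{10}
$$

The middle bound involves neither $b$ nor $d$, which suggests $\mu^2/p$ as a regularizer. That function is linear along rays, so we change its exponent slightly to create curvature. With $a=1/L$, let

$$
\psi(\mu,P)=\frac{\mu^2}\eta+\frac{L}{\eta m}\mu^2P^{a-1}-\beta L\big[(P+\mu)^a+(P-\mu)^a\big],\qquad\Psi(\boldsymbol\mu,\mathbf p)=\sum_e\psi(\mu_e,p_e+\delta).
$$

Here $\eta=\sqrt{(1+L/m)/T}$ and $\beta=80\,\delta^{-a}/m$. The other parameters are as follows; in both rows $L>2$.

| | $m$ | $L$ | $\delta$ | $\gamma$ |
|---|---|---|---|---|
| $b_0\ge3$ | $1+\lfloor b_0/(2b)\rfloor$ | $\ln(1/\delta)$ | $b_0^2/(8md^2)$ | $0$ |
| $b_0\le2$ | $1$ | $2\ln D$ | $\mathrm e^{-L}\min\{1,\eta D\}^L$ | $D\delta$ |

**Algorithm 1.** For $t=1,\dots,T$:

1. Let $(\boldsymbol\mu_t,\mathbf p_t)$ minimize $\sum_{\tau<t}\langle\hat{\mathbf z}_\tau,\boldsymbol\mu\rangle+\Psi(\boldsymbol\mu,\mathbf p)$ over $K$. Let $\pi_t$ be a distribution on actions with this mean.
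2. With probability $1-\gamma$, draw $(S_t,\mathbf w_t)\sim\pi_t$. Otherwise let $S_t$ be a uniform $b$-set and $\mathbf w_t=\mathbf 0$. Predict $\mathbf w_t^\top\mathbf x_t$.
3. If $b_0\ge3$, also query the sets of $m-1$ independent draws from $\pi_t$, and an independent uniform subset of $[d]$ of size $\lceil b_0/2\rceil$. These are at most $b_0$ attributes in total.
4. Let $O_t$ be the set of all attributes read in this round, and let $q_{t,e}$ be the probability that $e\subseteq O_t$ given the past. Set $\hat z_{t,e}=z_{t,e}\mathbb I_{e\subseteq O_t}/q_{t,e}$.

**Theorem 3.** *Let $\Lambda=1+\frac b{b+b_0}\ln\frac d{b_0+1}$. For all $b,b_0,T$, every adaptive adversary and every $\mathbf w\in\mathcal W_b$, Algorithm 1 satisfies*

$$
\mathbb E[\mathrm{Reg}(\mathbf w)]=O\Big((U^2X^2+UXY)\big(\sqrt{T\Lambda}+D\ln d\big)\Big).
$$

*If $b_0\ge3$, the term $D\ln d$ may be replaced by $(bd/b_0)^2$.*

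The proof is in Appendix B. To compare with Theorem 2, use $b\ln(d/b)\le\ln N$ to get

$$
\Lambda\le1+\frac{\ln N}k+\frac bk\ln\frac b{b_0+1}.
$$

For $c\in(0,1)$, the last term is at most $\ln(1/c)$ if $b_0\ge cb$, and at most $\ln N/(ck)$ if $b\le d^{1-c}$. This proves the following.

**Corollary 1.** *Fix $U,X,Y>0$ and $c\in(0,1)$. Let $b\le d/2$, and suppose that $b\le d^{1-c}$ or $b_0\ge cb$. For $T\ge C'd^4\ln^2d$,*

$$
\mathcal R_T=\Theta\Big(\sqrt{T\Big(1+\frac{\ln N}{b+b_0}\Big)}\Big).
$$

*The constant $C'$ and the implied constants depend only on $U,X,Y,c$.*

In this regime, reading order $\ln N$ attributes per round is necessary and sufficient for the rate $\sqrt T$ obtained by reading all of them.

The method also helps for short horizons. By (9), the regret of Algorithm 1 never exceeds $2HT$. So its expected regret is $O(Hd\sqrt{T\ln d})$ for every $T$, even when $b_0=0$. For $b_0\ge2$, a simpler variant removes the factor $\sqrt{\ln N}$ from the bound of [6] for every $T$ (see the end of Appendix B).

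## 5 A Better Algorithm for Instances of Large Norm

At $X=\sqrt d$, Theorem 3 matches Theorem 1 up to $\sqrt{\ln d}$ when $k$ is constant. For $b_0\ge2b$, we now gain the missing factor $1/b_0$ at the price of a worse dependence on $b$.

Let $\tau=2X/\sqrt{b_0}$ and $B=Y+U\sqrt b\,\tau$. Call attribute $i$ *heavy* if $|x_i|>\tau$ and *light* otherwise. For an action $(S,\mathbf w)$, define

$$
f_{\mathbf w}(\mathbf x)=\mathrm{clip}_{[-B,B]}\Big(\sum_{i\text{ heavy}}w_ix_i\Big)+\sum_{i\text{ light}}w_ix_i,\qquad c_{\mathbf w}(\mathbf x,y)=(f_{\mathbf w}(\mathbf x)-y)^2 .
$$

Since $|y-\sum_{i\text{ light}}w_ix_i|\le B$, we have

$$
c_{\mathbf w}(\mathbf x,y)\le\min\{4B^2,(\mathbf w^\top\mathbf x-y)^2\}.\tag{11}
$$

Let $\mathbf x^A$ agree with $\mathbf x$ on $A$ and vanish elsewhere. Möbius inversion gives

$$
c_{\mathbf w}(\mathbf x_t,y_t)=\sum_{A\subseteq S}\Delta_{t,\mathbf w,A},\qquad\Delta_{t,\mathbf w,A}=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}c_{\mathbf w}(\mathbf x_t^{A'},y_t).
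$$

The term $\Delta_{t,\mathbf w,A}$ can be computed from $\mathbf x_t[A]$ and $y_t$.

We would like to sample large attributes more often, as in [15], but their sizes are unknown. A logarithmic design, in the spirit of Kiefer and Wolfowitz [14], competes with all sampling rules at once.

Let $\mathcal A$ be the family of subsets of $[d]$ of size at most $b$. For a distribution $Q$ on sets $O\subseteq[d]$ of size at most $b_0$, write $Q(A)=Q[A\subseteq O]$. Let $\mathcal N$ be a set of actions consisting, for each $S$, of a $U/(dT)$-net of size at most $(3dT)^b$. Then $\ln|\mathcal N|\le\lambda:=b\ln(3d^2T)$. Put

$$
V=64\cdot16^bB^4,\qquad G=8^{b+1}B^2|\mathcal A|,\qquad\eta=\min\{\sqrt{\lambda/(VT)},1/G\}.
$$

**Algorithm 2.** For $t=1,\dots,T$:

1. Let $\pi_t(S,\mathbf w)\propto\exp(-\eta\sum_{r<t}\hat c_r(S,\mathbf w))$ on $\mathcal N$. Draw $(S_t,\mathbf w_t)\sim\pi_t$ and predict $f_{\mathbf w_t}(\mathbf x_t)$.
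2. For $A\in\mathcal A$, let $\omega_A=\pi_t[A\subseteq S]+1/|\mathcal A|$. Let $Q_t$ maximize $\sum_A\omega_A\ln Q(A)$.
3. Query $O_t\sim Q_t$, and set $\hat c_t(S,\mathbf w)=\sum_{A\subseteq S}\Delta_{t,\mathbf w,A}\mathbb I_{A\subseteq O_t}/Q_t(A)$.

**Theorem 4.** *Let $b_0\ge2b$ and $\lambda=b\ln(3d^2T)$. For every adaptive adversary and every $\mathbf w\in\mathcal W_b$, Algorithm 2 satisfies*

$$
\mathbb E[\mathrm{Reg}(\mathbf w)]=O\Big(\Big(Y^2+\frac{bU^2X^2}{b_0}\Big)\big(4^b\sqrt{T\lambda}+(16d)^b\lambda\big)\Big).
$$

The proof is in Appendix C.

**Corollary 2.** *Fix $b\ge2$. Let $d\ge2b$, $Y\le UX\le\sqrt d\,Y$ and $T\ge Cd^{2b}$. For every $b_0$, both $\mathcal R_T$ and $\mathcal R_T^{\rm obl}$ are*

$$
\tilde\Theta\Big(\Big(Y^2+\frac{U^2X^2}{b+b_0}\Big)\sqrt T\Big),
$$

*where $\tilde\Theta$ hides logarithms and factors depending on $b$. For $U=Y=1$ and $X=\sqrt d$, this is $\tilde\Theta(\frac d{b+b_0}\sqrt T)$.*

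*Proof.* Theorem 1 and the oblivious part of Theorem 2 give the lower bound. Theorem 4 gives the upper bound if $b_0\ge2b$. Otherwise $k<3b$, and Theorem 3 applies with $H\le9bU^2X^2/k$. ∎

## 6 Discussion

Several questions remain open.

- For constant $X$ and $b\le d/2$, Theorems 2 and 3 may differ by a factor of order $\sqrt{\ln d}$ when $b=d^{1-o(1)}$ and $b_0=o(b)$.
- The term $\ln N/k$ in Theorem 2 uses an adaptive adversary. For fixed sequences, we determine the regret only up to the factor $\sqrt\Lambda=O(\sqrt{\ln d})$.
- For $X=\sqrt d$, we have not determined the dependence on $b$.
- We do not claim that the additive terms in Theorems 3 and 4 are optimal.

## Appendix

## A. Preliminaries and Technical Lemmas

The first lemma is the standard bound for follow-the-regularized-leader.

**Lemma 1.** *Let $\Psi$ be convex and differentiable near a compact convex set $K$. Let $\mathbf v_t$ minimize $F_t(\mathbf v)=\sum_{\tau<t}\langle\mathbf g_\tau,\mathbf v\rangle+\Psi(\mathbf v)$ over $K$. For every $\mathbf v\in K$,*

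$$
\sum_{t=1}^T\langle\mathbf g_t,\mathbf v_t-\mathbf v\rangle\le\Psi(\mathbf v)-\Psi(\mathbf v_1)+\sum_{t=1}^T\big[\langle\mathbf g_t,\mathbf v_t-\mathbf v_{t+1}\rangle-\mathcal B_\Psi(\mathbf v_{t+1},\mathbf v_t)\big].
$$

*Proof.* First-order optimality of $\mathbf v_t$ gives

$$
F_{t+1}(\mathbf v_{t+1})-F_t(\mathbf v_t)\ge\langle\mathbf g_t,\mathbf v_{t+1}\rangle+\mathcal B_\Psi(\mathbf v_{t+1},\mathbf v_t).
$$

Sum over $t$ and use $F_{T+1}(\mathbf v_{T+1})\le F_{T+1}(\mathbf v)$. ∎

The next two lemmas use the notation of Section 4. Let $\mathcal D=\{(\mu,P):|\mu|\le P-\delta\}$, which is convex.

**Lemma 2.** *Each of the three terms of $\psi$ is convex on $\{|\mu|<P\}$. On $\mathcal D$, the second derivative of $\psi$ in direction $(u,v)$ is at least $u^2/(\mathrm e\,\eta mP)$.*

*Proof.* The first term is clearly convex. With $r=\mu v/P$, the second derivative of $L\mu^2P^{a-1}$ is

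$$
LP^{a-1}\big[2u^2-4(1-a)ur+(1-a)(2-a)r^2\big]\ge LP^{a-1}\frac{2a}{2-a}u^2\ge P^{a-1}u^2,
$$

where we minimized over $r$. Since $a\le\frac12$ and $P\pm\mu\le2P$, the second derivative of the third term is

$$
\beta(1-a)\big[(P+\mu)^{a-2}(v+u)^2+(P-\mu)^{a-2}(v-u)^2\big]\ge\tfrac\beta4P^{a-2}u^2 .
$$

If $P\ge\mathrm e^{-L}$, then $P^a\ge1/\mathrm e$, and the second term gives the claim. Otherwise $\delta<\mathrm e^{-L}$, so $b_0\le2$ and $m=1$. In that case $\beta\ge80/(\eta D)$ and $P^{a-1}\ge\mathrm e^{L-1}=D^2/\mathrm e$, so the third term gives the claim. ∎

**Lemma 3.** *Let $(\mu,P),(\mu',P')\in\mathcal D$, $\bar q=\min\{1,mP\}$ and $|z|\le2/\bar q$. Then*

$$
z(\mu-\mu')-\mathcal B_\psi\big((\mu',P'),(\mu,P)\big)\le13\,\eta\bar qz^2 .
$$

*Proof.* Write $\mathcal B$ for the divergence. There are three cases.

*Case 1: $mP\ge1$.* The first term of $\psi$ gives $\mathcal B\ge(\mu-\mu')^2/\eta$. The left side is then at most $\eta z^2/4$.

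*Case 2: $mP<1$ and $P'\le9P$.* Applying Lemma 2 along the segment gives $\mathcal B\ge(\mu-\mu')^2/(18\mathrm e\,\eta mP)$. The left side is then at most $\frac92\mathrm e\,\eta mPz^2\le13\eta\bar qz^2$.

*Case 3: $mP<1$ and $P'>9P$.* Choose the sign for which $r'=P'\pm\mu'\ge P'$. With the same sign, let $r=P\pm\mu\le2P$. The corresponding half of the third term gives

$$
\mathcal B\ge\beta\int_r^{r'}(r^{a-1}-s^{a-1})\,ds .
$$

The integrand is nonnegative. For $s\ge8P$ it is at least $(2P)^{a-1}(1-4^{a-1})\ge P^{a-1}/4$. Also $r'-8P\ge P'/9$ and $\beta P^a\ge80/m$. Hence

$$
\mathcal B\ge\frac{80P'}{36mP}=\frac2{mP}\cdot\frac{10P'}9\ge|z|(P+P')\ge z(\mu-\mu').\qquad∎
$$

## B. Proof of Theorem 3

### B.1 Analyzing the Estimators

Let $P_{t,e}=p_{t,e}+\delta$ and $\bar q_{t,e}=\min\{1,mP_{t,e}\}$. We first show that $q_{t,e}\ge\bar q_{t,e}/2$.

- If $b_0\ge3$, the uniform set contains $e$ with probability at least $b_0^2/(8d^2)=m\delta$. So $q_{t,e}\ge1-\exp(-mP_{t,e})\ge\bar q_{t,e}/2$.
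- If $b_0\le2$, a uniform $b$-set contains $e$ with probability at least $1/D$, and $\gamma\le1/D$. So $q_{t,e}\ge(1-\gamma)p_{t,e}+\delta\ge P_{t,e}/2$.

It follows that $|\hat z_{t,e}|\le2/\bar q_{t,e}$. Given the past and $(\mathbf x_t,y_t)$, the estimate $\hat{\mathbf z}_t$ is unbiased, and

$$
\mathbb E\sum_e\bar q_{t,e}\hat z_{t,e}^2\le2\|\mathbf z_t\|_2^2\le2 .
$$

Under the same conditioning, $\mathbb E\langle\phi(\mathbf w_t),\mathbf z_t\rangle=(1-\gamma)\langle\boldsymbol\mu_t,\mathbf z_t\rangle\le\langle\boldsymbol\mu_t,\mathbf z_t\rangle+\gamma$.

Apply Lemma 1 with $\mathbf g_t=(\hat{\mathbf z}_t,\mathbf 0)$, and Lemma 3 to each $e$. By (9),

$$
\frac{\mathbb E[\mathrm{Reg}(\mathbf w)]}H\le\max_K\Psi-\min_K\Psi+26\eta T+\gamma T.\tag{12}
$$

### B.2 Analyzing the Range of the Regularizer

Write $P_e=p_e+\delta$. By (10) and $P_e^a\le2$, the first two terms of $\psi$ sum over $e$ to a value in $[0,(1+2L/m)/\eta]$. For the third term, note that

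$$
2\delta^a\le(P_e+\mu_e)^a+(P_e-\mu_e)^a\le2P_e^a,\qquad P_e^a-\delta^a\le\min\{1,a\delta^{a-1}p_e\}.
$$

With (10) and the value of $\eta$, inequality (12) becomes

$$
\frac{\mathbb E[\mathrm{Reg}(\mathbf w)]}H\le28\sqrt{T(1+L/m)}+2\beta\min\{LD,\,2b^2\delta^{a-1}\}+\gamma T .
$$

Suppose $b_0\ge3$. Then $m\ge k/(3b)$ and $L=\ln(8m)+2\ln(d/b_0)$, so $L/m=O(\Lambda)$. Also $\gamma=0$ and $\beta=80\mathrm e/m$. The middle term is $O(D\ln d)$, and it is also at most $320b^2/(m\delta)=2560(bd/b_0)^2$.

Suppose $b_0\le2$. Then $L=\Theta(\ln d)=\Theta(\Lambda)$ and $\beta=80\mathrm e\max\{1,1/(\eta D)\}$. The middle term is $O(LD+L/\eta)=O(D\ln d+\sqrt{T\Lambda})$. Since $L\ge2$,

$$
\gamma T\le D^{-1}(\eta D)^2T=D(1+L).
$$

This proves the theorem in both cases. ∎

**The variant for short horizons.** Let $b_0\ge2$. Take $\Psi=\|\boldsymbol\mu\|_2^2/\eta$ and $\gamma=0$, and query a uniform $b_0$-subset of $[d]\setminus S_t$ as in [6]. Then $q_{t,e}\ge q:=\frac{b_0(b_0-1)}{(d-b)(d-b-1)}$. Lemma 1 bounds the expected regret by $H(1/\eta+\eta T/(4q))$. For $\eta=2\sqrt{q/T}$, this equals $H\sqrt{T/q}=O(H\frac d{b_0}\sqrt T)$.

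## C. Proof of Theorem 4

Fix a round, and let $r_i=\min\{1,x_{t,i}^2/\tau^2\}$ and $r_A=\prod_{i\in A}r_i$.

### C.1 Analyzing the Möbius Terms

We claim that

$$
|\Delta_{t,\mathbf w,A}|\le2^{b+2}B^2\sqrt{r_A}.\tag{13}
$$

Fix the heavy part of $A'$, for which there are at most $2^b$ choices. The loss is then the square of an affine function of the indicators of the light attributes. By (11), this function takes values in $[-2B,2B]$. The alternating sum over the light part is bounded in absolute value by

- $4B^2$, if $A$ has no light attribute;
- $4B|w_ix_{t,i}|$, if $i$ is its only light attribute;
- $2|w_iw_jx_{t,i}x_{t,j}|$, if its light attributes are $i$ and $j$;
- $0$, if it has three or more.

A light attribute satisfies $|w_ix_{t,i}|\le U\tau\sqrt{r_i}\le B\sqrt{r_i}$, and a heavy one has $r_i=1$. This proves (13).

### C.2 Analyzing the Design

We have $\sum_A\omega_A=2^b+1$. First-order optimality of $Q_t$ gives, for every feasible $Q$,

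$$
\sum_{A\in\mathcal A}\omega_A\frac{Q(A)}{Q_t(A)}\le2^{b+1}.\tag{14}
$$

Taking $Q$ to be the point mass at $A$ gives $1/Q_t(A)\le2^{b+1}|\mathcal A|$. With (13), this shows $|\hat c_t|\le G$.

Next let $Q$ include each $i$ independently with probability $r_i$, and return the empty set if more than $b_0$ attributes are included. We have $\sum_ir_i\le b_0/4$ and $|A|\le b_0/2$. Markov's inequality, applied to the attributes outside $A$, gives $Q(A)\ge r_A/2$. So (14) yields $\sum_A\omega_Ar_A/Q_t(A)\le2^{b+2}$. By Cauchy–Schwarz and (13),

$$
\mathbb E_{O_t}\sum_{(S,\mathbf w)}\pi_t(S,\mathbf w)\hat c_t(S,\mathbf w)^2\le2^b\cdot4^{b+2}B^4\sum_A\frac{\omega_Ar_A}{Q_t(A)}\le V .
$$

### C.3 Combining the Bounds

The estimates $\hat c_t$ are conditionally unbiased, and $\eta|\hat c_t|\le1$. We apply the usual analysis of exponential weights, which uses $\mathrm e^{-x}\le1-x+x^2$ for $|x|\le1$. For the losses $c_{\mathbf w}$, it bounds the expected regret against each element of $\mathcal N$ by

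$$
\lambda/\eta+\eta VT\le2\sqrt{\lambda VT}+\lambda G .
$$

By (11), the same bound holds against the linear predictor of that element. Passing from the net to $\mathcal W_b$ costs at most $2(UX+Y)UX/d\le2B^2$ in total. Finally, $|\mathcal A|\le(2d)^b$ and $B^2\le2Y^2+8bU^2X^2/b_0$. Substituting these bounds proves the theorem. ∎
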